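# Sharp Depth Dependence in the Finite-Sample OOD Transfer Bound for Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawada's four-term bound controls the excess risk of a Fourier Neural Operator whose test distribution and mesh differ from those used in training. Its mesh terms rest on an assumed Sobolev bound for the hidden states, and its aliasing estimate grows with the number of modes. We remove both the assumption and the aliasing term, for every dimension $d\ge2$ and smoothness $s>d/2$. One mesh term remains, $D(h^s+h'^s)$, with $D$ independent of width and mode count. We determine how the best such constant depends on the depth $L$ and the layer norm $M$. Its logarithm has order $L\log M$ for $d=2$, order $L^2\log(ML)$ for $d=3$, and order $((d-1)/2)^L\log M$ for $d\ge4$. Exact empirical risk minimizers attain the lower bounds. For convergence orders below $3/2$ the constant is singly exponential in every dimension, and this threshold is sharp when $d\ge3$.

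## 1 Introduction

A Fourier Neural Operator (FNO; Li et al., 2021) can be fitted on one grid and run on another, with inputs from a new distribution. Kawada bounds the resulting excess risk on $\mathbb T^2$ by a statistical term, a discretization term, a Wasserstein term and an aliasing term. That theorem leaves three questions about the mesh terms:

1. **Can the regularity assumption be dropped?** The hidden states are assumed to be bounded in $H^s$. This is verified only for $s=2$, through a recursion $R_{t+1}=\alpha_tR_t+\beta R_t^2$ whose solutions can grow doubly exponentially.
2. **Do more modes slow convergence?** The aliasing estimate has order $KN^{-s}$ for cutoff $K$ and resolution $N$, so it loses a full order near the Nyquist frequency.
3. **What does depth cost?** No lower bound accompanies the constants.

The assumption can be dropped, and the order of convergence does not depend on the number of modes. The cost of depth depends on the dimension. An activation can create a sharp transition across a sphere, and the next Fourier layer can refocus the spectrum of that transition into a narrower peak. In two dimensions the peak heights stabilize under repetition. From dimension three on, they keep growing.

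**Contributions.**

- **(C1)** A three-term transfer bound on $\mathbb T^d$ with no hidden-state assumption and no aliasing term (Theorem 1).
- **(C2)** Explicit depth dependence. For $d=s=2$, the doubly exponential constant becomes $(CM\log M)^{2L}$.
- **(C3)** Lower bounds that match the order of $\log D$ in every dimension $d\ge2$ (Theorem 2).

## 2 Related Work and Gap Positioning

The closest mesh analysis is that of Lanthaler, Stuart and Trautner (2024), who prove the rate $N^{-s}$ for smooth activations. We use their error recursion. They control hidden states by iterating a Moser inequality, with constants that involve $K$. Bendahi et al. (2026) extend their analysis to fractional regularity, other kernels and nonsmooth activations.

**Table 1.** Mesh estimates for nonlinear FNOs.

| Reference | Excess risk under shift | Hidden regularity derived | Matching bounds in depth |
|---|---|---|---|
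| Lanthaler et al. (2024) | — | ✓ | — |
| Bendahi et al. (2026) | — | ✓ | — |
| Kawada | ✓ | $d=s=2$ | — |
| **This work** | ✓ | ✓ | ✓ |

Other work addresses neighbouring questions. Subedi and Tewari (2025) treat linear Fourier layers, and Chandramoorthy et al. (2026) give sample complexity bounds for targets approximable by spectral methods. Lara Benitez et al. (2024) and Adcock et al. (2026) study distribution shift. To our knowledge, the optimal dependence on depth has not been determined before.

Several of our tools are classical. The threshold $3/2$ for a single composition, and the approach through Hardy's inequality, go back to Bourdaud and Meyer (1991). The integration by parts in Lemma 5 is from Bourdaud (1991). Our splitting into smooth and rough parts follows nonlinear interpolation (Tartar, 1972). Focusing by a spherical jump is the mechanism of the Pinsky phenomenon (Pinsky, 1994). What is new is the sharp iteration of these effects through depth and its realization by empirical risk minimizers.

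## 3 Setup

Fix $d\ge2$ and $s>d/2$, and put $q=(d-1)/2$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\|\cdot\|$ be the $L^2$ norm, Euclidean across channels, and set
$$|f|_r^2=\sum_{\xi\in\mathbb Z^d}\sum_{i=1}^d|2\pi\xi_i|^{2r}|\hat f(\xi)|^2,\qquad \|f\|_{H^s}^2=\|f\|^2+|f|_s^2 .$$
The projection onto frequencies $\|\xi\|_\infty\le k$ is $\Pi_k$.

On the uniform grid of spacing $h=1/N$, let $\|\cdot\|_N$ be the root mean square. Let $I_N$ be trigonometric interpolation, with Nyquist coefficients split evenly. Then
$$\|I_Nf\|\le\|f\|_N\le2^{d/2}\|I_Nf\|.$$
A trigonometric polynomial of degree below $N/2$ in each variable satisfies $I_Nf=f$ and $\|f\|_N=\|f\|$.

The class $\mathcal G=\mathcal G_{K,L,W}$ consists of the width-$W$ networks
$$v_0=Pa,\quad z_t=(W_t+\mathcal K_t)v_t+b_t,\quad v_{t+1}=\sigma(z_t),\quad G(a)=Qv_L+b_L .$$
Here $P,Q,W_t$ are matrices, and the $b_t$ are arbitrary constant vectors. Each $\mathcal K_t$ is a matrix Fourier multiplier that is supported on $\|\xi\|_\infty\le K$ and preserves real functions. The usual grid realization (Kovachki et al., 2021) is
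$$V_0=PI_Na,\quad V_{t+1}=I_N\sigma\big((W_t+\mathcal K_t)V_t+b_t\big),\quad G_h(a)=QV_L+b_L .$$
A two-layer readout counts as one more layer with $\mathcal K_t=0$.

The loss $\ell$ takes values in $[0,R_\ell]$ and is $L_\ell$-Lipschitz in each argument for $\|\cdot\|$. Define
$$\mathcal E_{\mu,h}(G)=\mathbb E_{(a,u)\sim\mu}\,\ell(G_h(a),I_Nu),\qquad \mathcal E_\mu(G)=\mathbb E_{(a,u)\sim\mu}\,\ell(G(a),u).$$
We train on $n$ independent samples from $\mu$ on mesh $h$, and test under $\nu$ on mesh $h'=1/N'$. The distance $W_1$ uses the ground metric $\|a-a'\|+\|u-u'\|$. With independent uniform signs $\epsilon_i$, the Rademacher complexity of the loss class is
$$\mathfrak R_n=\mathbb E\sup_{G\in\mathcal G}\frac1n\sum_{i=1}^n\epsilon_i\,\ell(G_h(a_i),I_Nu_i).$$

**Assumption 1.**

- **(S1)** $\|a\|_{H^s},\|u\|_{H^s}\le B$ almost surely under $\mu$ and $\nu$.
- **(S2)** $W_t$ and $\mathcal K_t$ have $L^2$ operator norm at most $M$. The matrices $P,Q$ are normalized to have norm at most one.
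- **(S3)** $\sigma''$ is a nonzero Schwartz function. This holds for tanh and GELU.

Put $\lambda=2M\|\sigma'\|_\infty$. Positive constants $c,C$ depend only on $(d,s,B,\sigma)$ unless indicated otherwise. They never depend on $W,K,L,M,N,N'$ or the biases.

## 4 Main Theorem

Let $\hat G$ minimize the empirical risk on mesh $h$ up to $\varepsilon_{\rm erm}$. Define $D$ and $\underline D$ as follows.

| Regime | Upper constant $D$ | Lower constant $\underline D$ |
|---|---|---|
| $d=2,\ 1<s<3/2$ | $(CM)^L$ | $(cM)^L$ |
| $d=2,\ s\ge3/2$ | $(CM\log M)^{(2s-2)L}$ | $(cM)^{(2s-2)(L-3)}$ |
| $d=3$ | $(ML)^{CL^2}$ | $(ML)^{cL^2}$ |
| $d\ge4$ | $M^{Cq^L}$ | $M^{cq^L}$ |

**Theorem 1** (Three-term transfer bound). *Suppose Assumption 1 holds with $M\ge2$, and let $N,N'\ge3$ and $K<\min(N,N')/2$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\begin{aligned}
\mathcal E_{\nu,h'}(\hat G)-\inf_{G\in\mathcal G}\mathcal E_{\nu,h'}(G)\le{}&2\mathfrak R_n+R_\ell\sqrt{\frac{2\log(1/\delta)}n}+2L_\ell\max(1,\lambda^L)\,W_1(\mu,\nu)\\
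&+CL_\ell\,D\,(h^s+h'^s)+\varepsilon_{\rm erm}.
\end{aligned}\tag{1}
$$
*In every dimension, $D(h^s+h'^s)$ may also be replaced by either of the following:*

- *(a) $(C_rM)^L(h^r+h'^r)$, for any $1<r<3/2$ with $r\le s$;*
- *(b) $(M^L(1+K))^C(h^s+h'^s)$.*

**Theorem 2** (Sharpness). *There are $M_0,L_0$, depending only on $(d,s,B,\sigma)$, with the following property. For $M\ge M_0$ and $L\ge L_0$, there exist admissible $W,K,N,N'$, a point mass $\mu=\nu$, and a network $\hat G\in\mathcal G$ with zero training loss such that*
$$\mathcal E_{\nu,h'}(\hat G)-\inf_{G\in\mathcal G}\mathcal E_{\nu,h'}(G)\ge c\,\underline D\,(h^s+h'^s).$$
*The loss may be either $\min(1,\|\hat u-u\|)$ or $\min(1,\|\Pi_K(\hat u-u)\|)$. For $d\ge3$, the inequality also holds with $h^r+h'^r$ for any $r\in(3/2,s]$, with $c$ depending on $r$.*

For a point mass, $\mathfrak R_n\le n^{-1/2}$. Letting $n\to\infty$ shows that any constant $D$ valid in (1) for all widths, cutoffs and meshes is at least $c\underline D$.

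**Remark 1** (The four-term bound). Suppose $|v_t|_s\le C_{\rm hid}$ is known, as Kawada assumes. Then (3) and (4) below give (1) with $D=1+C_{\rm hid}\sum_{j\le L}\lambda^j$, for every $M>0$. The separate aliasing term is therefore unnecessary under the original hypotheses too.

**Remark 2** (The statistical term). Kawada passes from the loss class to a norm-valued Rademacher average. That form of contraction fails for general vector-valued classes (Maurer, 2016), so we keep the loss class. Any valid bound on $\mathfrak R_n$ can be substituted in (1).

## 5 Proof Roadmap and Main Reduction

We compare distributions in the continuum, because point sampling is not continuous in $L^2$. The first two lemmas are standard.

**Lemma 1** (Sampling error). *For fixed $\bar G\in\mathcal G$, with probability at least $1-\delta$,*
$$\mathcal E_{\mu,h}(\hat G)-\mathcal E_{\mu,h}(\bar G)\le2\mathfrak R_n+R_\ell\sqrt{2\log(1/\delta)/n}+\varepsilon_{\rm erm}.$$

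*Proof.* Let $\Delta(G)$ be population risk minus empirical risk. The left side is at most $\varepsilon_{\rm erm}+\sup_G\Delta(G)-\Delta(\bar G)$. By symmetrization, $\sup_G\Delta(G)-\Delta(\bar G)$ has mean at most $2\mathfrak R_n$. Changing one sample changes it by at most $2R_\ell/n$. Apply McDiarmid's inequality. ∎

**Lemma 2** (Shift). *For all $G\in\mathcal G$, $|\mathcal E_\nu(G)-\mathcal E_\mu(G)|\le L_\ell\max(1,\lambda^L)W_1(\mu,\nu)$.*

*Proof.* Each layer is $\lambda$-Lipschitz on $L^2$. Integrate the resulting Lipschitz bound for $\ell(G(a),u)$ against any coupling. ∎

**Lemma 3** (Mesh error). *For all $G\in\mathcal G$ and $\|a\|_{H^s}\le B$, and $r$ as in Theorem 1(a),*
$$\|G_h(a)-G(a)\|\le C\min\big\{Dh^s,\ (C_rM)^Lh^r,\ (M^L(1+K))^Ch^s\big\}.$$

Appendix A proves Lemma 3. Below order $3/2$, an activation increases Sobolev seminorms by a bounded factor. At a high integer order $m$, the factor is the amplitude of its input to the power $m-3/2$. Bounding that amplitude by interpolation between the two orders gives a recursion with exponent $q$.

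**Combination.** By Lemma 3 and $\|u-I_Nu\|\le Ch^s$, each grid risk differs from its continuum version by at most $CL_\ell Dh^s$, or $CL_\ell Dh'^s$ on the test mesh. With Lemma 2,
$$|\mathcal E_{\nu,h'}(G)-\mathcal E_{\mu,h}(G)|\le L_\ell\max(1,\lambda^L)W_1(\mu,\nu)+CL_\ell D(h^s+h'^s).$$
Apply this to $\hat G$ and to a deterministic $\bar G$ whose target risk is within $\eta$ of the infimum. Add Lemma 1 and let $\eta\downarrow0$, using continuity of probability along decreasing events. This proves (1). The other two bounds in Lemma 3 give (a) and (b). ∎

Theorem 2 is proved in Appendix B.

## 6 Limitations and Scope

The results concern periodic domains, uniform grids and smooth activations. We claim sharpness only for the mesh term, and only for large $M$ and $L$.

Theorem 2 exhibits a bad empirical risk minimizer. It is not a minimax bound over all learners. Except when $d=2$ and $s<3/2$, its networks use large biases and many modes. Theorem 1(b) shows that many modes are necessary for superexponential growth. By Theorem 1(a), this growth reflects a delay in reaching order $s$, while lower orders are reached much earlier.

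**Open problems.** For $d=2$ and $s\ge3/2$, the upper and lower growth factors per layer still differ by a constant and a power of $\log M$. We also do not know the optimal constant when the biases are bounded independently of depth.

## A Constant-Level Derivations

### A.1 Interpolation and error propagation

Fix $m=\lceil s\rceil+d$. For real $k\ge1$, define the seminorm
$$E_k(f)=\|f-\Pi_kf\|+k^{-m}|\Pi_kf|_m .$$
It satisfies $E_k(f)\le C\|f\|$ and $E_k(f)\le Ck^{-r}|f|_r$ for $0<r\le m$. Hence, for any smooth $\tilde z$,
$$E_k(\sigma(z))\le C\|z-\tilde z\|+Ck^{-m}|\sigma(\tilde z)|_m .\tag{2}$$
The linear part of a layer acts frequency by frequency, so $E_k(z_t)\le2ME_k(v_t)$ and $|z_t|_r\le2M|v_t|_r$.

Split $f-\Pi_{N/3}f$ into dyadic frequency bands. The $j$th band has at most $C2^{jd}$ frequencies in each residue class modulo $N$. Since $I_N$ reproduces $\Pi_{N/3}f$, Cauchy–Schwarz gives
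$$\|f-I_Nf\|\le C\sum_{j\ge0}2^{jd/2}\|f-\Pi_{2^jN/3}f\|.\tag{3}$$
Thus, for $r>d/2$, a bound $E_k(f)\le Xk^{-r}$ for all $k$ implies $\|f-I_Nf\|\le C_rXN^{-r}$. In particular, $\|f-I_Nf\|\le C_rN^{-r}|f|_r$. The same argument works in dimension one.

Let $\alpha_t=\|v_t-I_Nv_t\|$ and $e_t=\|V_t-v_t\|_N$. Then $e_0=0$ and $\|V_t-v_t\|\le e_t+\alpha_t$. Since $K<N/2$, we have $\|\mathcal K_tf\|_N\le M\|f\|$, so $e_{t+1}\le\lambda(e_t+\alpha_t)$. Therefore
$$e_t\le\sum_{j<t}\lambda^{t-j}\alpha_j,\qquad\|G_h(a)-G(a)\|\le\sum_{j\le L}\lambda^{L-j}\alpha_j .\tag{4}$$

### A.2 Two composition estimates

We need the Bourdaud–Meyer estimate with an explicit constant near its endpoint.

**Lemma 4.** *If $1<r_0\le r=3/2-\varepsilon$ with $\varepsilon>0$, then $|\sigma(z)|_r\le C_{r_0}\varepsilon^{-1}|z|_r$.*

*Proof.* The squared seminorm is a sum over channels and directions of integrals of one-dimensional squared seminorms. So we may take $z$ scalar on $\mathbb T$. Put $f=z'$ and $\gamma=r-1$, and define
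$$[f]^2=\iint\frac{|f(x)-f(y)|^2}{\operatorname{dist}(x,y)^{1+2\gamma}}\,dx\,dy .$$
Then $[f]\asymp|z|_r$, uniformly for $r\in[r_0,3/2]$. We have
$$\sigma(z)'=\sigma'(-\infty)f+\int\sigma''(b)\,f1_{\{z>b\}}\,db.$$
It thus suffices to prove $[f1_\Omega]\le C\varepsilon^{-1}[f]$ for $\Omega=\{z>b\}\ne\mathbb T$. This set is a disjoint union of open arcs $I$ with $\int_If=0$, and
$$[f1_\Omega]^2\le[f]^2+C\sum_I\int_I|f|^2\operatorname{dist}(x,\partial I)^{-2\gamma}dx .$$
We bound each integral by $C\varepsilon^{-2}F^2$, where $F^2$ is the double integral over $I\times I$ with distance measured along $I$. The quantities $F^2$ sum to at most $[f]^2$.

By scaling, take $I=(0,1)$. Let $I_j=(2^{-j-1},2^{-j})$, let $f_j$ be the mean of $f$ on $I_j$, and put $x_j=2^{-\varepsilon j}|f_j|$. Let $F_j^2$ be the double integral over $(I_j\cup I_{j+1})^2$, so that $\sum F_j^2\le2F^2$.

Cauchy–Schwarz gives $|f_{j+1}-f_j|\le C2^{\varepsilon j}F_j$, and hence $x_{j+1}\le2^{-\varepsilon}x_j+CF_j$. Also $x_0\le CF$, because $f$ has mean zero. Young's convolution inequality yields $\sum x_j^2\le C\varepsilon^{-2}F^2$. Finally,
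$$\int_{I_j}|f|^2x^{-2\gamma}dx\le C(x_j^2+F_j^2).$$
Sum over $j$, and repeat at the other endpoint. ∎

**Lemma 5.** *Let $y,w$ be trigonometric polynomials with $\|y-\hat y(0)\|_\infty\le A$ and $\|w\|_\infty\le1$. Then*
$$|\sigma(y+w)|_m\le C(1+A)^{m-3/2}|y|_m+C|w|_m .\tag{5}$$
*If $d=2$ and $1<r\le3/2$, then also*
$$|\sigma(y)|_m\le C|y|_m+C|y|_r^{(m-1)/(r-1)} .\tag{6}$$

*Proof.* It suffices to treat one channel and one coordinate derivative $\partial$, and then sum squares. For (6), this uses that the exponent is at least one. Let
$$H(x)=\max_{2\le j\le m}\ \max_{|u|\le1}|\sigma^{(j)}(x+u)|,$$
which is continuous, bounded and square integrable. Faà di Bruno's formula and the weighted arithmetic–geometric mean inequality give
$$|\partial^m\sigma(y+w)|\le CH(y)|\partial y|^m+C\sum_{j=2}^m|\partial^jy|^{m/j}+C\sum_{j=1}^m|\partial^jw|^{m/j}.\tag{7}$$
We use the Gagliardo–Nirenberg inequality
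$$\|\partial^jf\|_{L^{2m/j}}\le C\|f-b\|_\infty^{1-j/m}\|\partial^mf\|^{j/m},$$
valid for $1\le j\le m$ and any constant $b$. It bounds the two sums in (7) by the right side of (5). For the first term, integrate by parts using a bounded primitive of $H^2$:
$$\int H(y)^2(\partial y)^{2m}\le C\int|\partial y|^{2m-2}|\partial^2y|\le C\|\partial y\|_{L^{2m}}^{2m-2}\|\partial^2y\|_{L^m}\le CA^{2m-3}|y|_m^2 .$$
This proves (5).

For (6), put $Y=\max(|y|_m,|y|_r^{(m-1)/(r-1)})$. Hölder's inequality in frequency gives $|y|_p\le Y^{(p-1)/(m-1)}$ for $r\le p\le m$. Take $p=1+j(m-1)/m\ge3/2$. Sobolev embedding on $\mathbb T^2$ gives $\|\partial^jy\|_{L^{2m/j}}\le C|y|_p\le CY^{j/m}$. Insert this in (7) with $w=0$. ∎

### A.3 Orders below 3/2

Let $1<r<3/2$ with $r\le s$, and write $\Pi=\Pi_{(N-1)/2}$. We first show that, for $y=\Pi y$,
$$\|I_N\sigma(y)-\sigma(y)\|\le C_rN^{-r}|y|_r .\tag{8}$$
With $I^{(i)}$ denoting interpolation in $x_i$,
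$$I_N-\mathrm{Id}=\sum_iI^{(1)}\cdots I^{(i-1)}(I^{(i)}-\mathrm{Id}).$$
The squared norm of the $i$th term is at most the mean of $|(I^{(i)}-\mathrm{Id})\sigma(y)|^2$, taken over the grid in $x_1,\dots,x_{i-1}$ and over $\mathbb T$ in the other variables.

On each line in direction $i$, (3) and Lemma 4 bound the integral by $C_rN^{-2r}$ times the squared seminorm of $y$ on that line. This squared seminorm is a trigonometric polynomial of degree below $N$ in each remaining variable. Its grid means therefore equal its integrals, which proves (8).

Now put $\tilde e_t=\|V_t-\Pi v_t\|_N$, so that $\tilde e_0\le CN^{-s}$. Since $\Pi$ commutes with the affine part of each layer,
$$\tilde e_{t+1}\le\lambda\tilde e_t+C\|I_N\sigma(\Pi z_t)-\Pi\sigma(z_t)\|\le\lambda\tilde e_t+C_rN^{-r}|z_t|_r .$$
The last step inserts $\sigma(\Pi z_t)$ and $\sigma(z_t)$, then uses (8) and Lemma 4. Lemma 4 also gives $|v_t|_r\le B(C_rM)^t$. Iterating and adding $\|v_L-\Pi v_L\|$ proves the second bound in Lemma 3. Taking $r=s$ settles the case $d=2$, $s<3/2$.

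### A.4 Dimension two, $s\ge3/2$

Set $\varepsilon=1/(4\log_2M)$, $r=3/2-\varepsilon$ and $\gamma(p)=(p-1)/(r-1)$. Let $\Xi=C_0M/\varepsilon$ with $C_0$ large. Lemma 4 gives $|v_t|_r\le B\Xi^t$ and $|z_t|_r\le B\Xi^{t+1}$. By (2) with $\tilde z=\Pi_kz_t$, and (6),
$$E_k(v_{t+1})\le CME_k(v_t)+C\Xi^{(t+1)\gamma(m)}k^{-m}.$$
Hence $E_k(v_t)\le C\Xi^tk^{-s}+C\Xi^{t\gamma(m)}k^{-m}$. We also have $E_k(v_t)\le C\Xi^{t\gamma(r)}k^{-r}$.

The logarithm of $\Xi^{t\gamma(p)}k^{-p}$ is affine in $p$. So the smaller of its values at $p=r$ and $p=m$ is at most its value at $p=s$. As $\gamma(s)\ge1$,
$$E_k(v_t)\le C\Xi^{t\gamma(s)}k^{-s}.$$
By (3) and (4), the mesh error is at most $C\Xi^{L\gamma(s)}N^{-s}$. Finally, $\gamma(s)=(2s-2)/(1-2\varepsilon)$ and $\Xi^{1/(1-2\varepsilon)}\le CM\log M$.

### A.5 Dimensions three and higher

Put $U_t=(C_0M)^{t+1}$ and $\varepsilon_t=(t+2)^{-2}$, and define
$$Y_0=U_0^{C_1},\qquad Y_{t+1}=(M(t+2))^{C_2(t+1)}\,Y_t^{\,q+\varepsilon_t}.$$
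The constants $C_0,C_1,C_2$ are chosen large, in that order. In particular, $Y_t\ge U_t^{C_1}$. We prove by induction that
$$2ME_k(v_t)\le U_tk^{-s}+Y_tk^{-m}\qquad\text{for all }k\ge1.\tag{9}$$
The case $t=0$ follows from (S1). Assume (9) and drop the index $t$. Its right side also bounds $E_k(z)$. Define $k_0\ge1$ by $Uk_0^{m-s}=Y$, and split
$$\Pi_kz=y+w,\qquad y=\Pi_{\min(k,k_0)}z .$$
Then $|y|_m\le k_0^mE_{k_0}(z)\le2Y$ and $|w|_m\le k^mE_k(z)$. Moreover,
$$\|w\|_\infty\le C\sum_{j\ge0}(2^jk_0)^{d/2}E_{2^jk_0}(z)\le CUk_0^{d/2-s}\le1,$$
because $k_0\ge U^{(C_1-1)/(m-s)}$ and $C_1$ is large.

To bound the amplitude of $y$, take $r=3/2-\varepsilon_t$. Lemma 4 gives $|z|_r\le C(CM/\varepsilon_t)^{t+1}$. Split the Fourier series of $y$ at radius $R=Y^{1/(m-r)}$. By Cauchy–Schwarz,
$$A:=\sum_{\xi\ne0}|\hat y(\xi)|\le C\varepsilon_t^{-1/2}R^{d/2-r}|z|_r+CR^{d/2-m}Y\le(M(t+2))^{C(t+1)}Y^{\frac{d/2-r}{m-r}}.$$
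By (2) and (5),
$$E_k(v_{t+1})\le CE_k(z)+C(1+A)^{m-3/2}Yk^{-m}.$$
Since $m-3/2\le m-r$, the total exponent of $Y$ is at most $1+d/2-r=q+\varepsilon_t$. This closes the induction.

The product $\prod_t(1+\varepsilon_t/q)$ converges, so
$$\log Y_L\le C\sum_{t\le L}q^{L-t}(t+1)\log(M(t+2))\le\begin{cases}CL^2\log(ML),&d=3,\\ Cq^L\log M,&d\ge4.\end{cases}\tag{10}$$
By (3) and (9), $\alpha_t\le CY_tN^{-s}$. Now (4) gives the stated values of $D$.

### A.6 A bounded number of modes

Fix $0<\beta<\min(1,s-d/2)$, and let $[\cdot]_\beta$ be the Hölder seminorm. We have
$$[v_0]_\beta\le C,\qquad|v_t|_1\le B\lambda^t,\qquad[\mathcal K_tv_t]_\beta\le CM(1+K)^{d/2}|v_t|_1 .$$
Since $\sigma$ is Lipschitz, induction gives $X_t:=2+[z_t]_\beta\le(CM)^{t+1}(1+K)^{d/2}$.

Let $\tilde\Pi_k$ have symbol $\theta(\xi/k)$, where $0\le\theta\le1$ is smooth, even, supported in $[-1,1]^d$ and equal to one on $[-\frac12,\frac12]^d$. Then
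$$\|z_t-\tilde\Pi_kz_t\|\le CE_k(z_t),\qquad\|z_t-\tilde\Pi_kz_t\|_\infty\le CX_tk^{-\beta}.$$
Take $k_0=(CX_t)^{1/\beta}$, $y=\tilde\Pi_{\min(k,k_0)}z_t$ and $w=\tilde\Pi_kz_t-y$. Then $\|w\|_\infty\le1$ and $|w|_m\le k^mE_k(z_t)$. Both $|y|_m$ and $\|y-\hat y(0)\|_\infty$ are at most $X_t^C$. By (2) and (5),
$$E_k(v_{t+1})\le CME_k(v_t)+X_t^Ck^{-m}.$$
Iterating and applying (3) and (4) proves the last bound in Lemma 3. ∎

## B Proof of Theorem 2

Inputs and outputs are scalar, and the label is $u=0$. The zero network has zero risk. We construct $a$ and $G$ with $G_h(a)=0$ and $\Pi_KG_{h'}(a)$ large. Fix $b_*$ with $\sigma'(b_*)\ne0$.

For $d=2$ and $s<3/2$, take $K=0$, $N=N'+1$ and $a=cN'^{-s}\cos(2\pi N'x_1)$. Its grid mean is zero on grid $N$ and $cN'^{-s}$ on grid $N'$. Use
$$z_0=b_*+M\hat a(0),\qquad z_t=b_*+M(\hat v_t(0)-\sigma(b_*)),\qquad G(a)=v_L-\sigma(b_*).$$
Then $G_h(a)=0$, while $G_{h'}(a)\sim cN'^{-s}(M\sigma'(b_*))^L$ as $N'\to\infty$. This proves the first row of the table. The rest of this appendix treats the other rows.

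### B.1 The spectrum of a spherical transition

The function $g(x)=\sigma(x+1)-2\sigma(x)+\sigma(x-1)$ is a nonzero Schwartz function. Choose $\zeta>0$ and $0<\eta\le1/2$ so that $\hat g$ has no zero on $[\zeta,(1+\eta)\zeta]$. Put $g_i(x)=g(x-i/(4\zeta))$ for $i=0,1$, and
$$\mathcal S(\kappa)=\{\xi\in\mathbb Z^d:\kappa\le|\xi|\le(1+\eta)\kappa\}.$$

A state $v$ *carries* $(A,\kappa)$ if $|\hat v(\xi)|\ge A\kappa^{-d}$ throughout $\mathcal S(\kappa)$. Such a bound lets us prescribe the next preactivation. Indeed, any real trigonometric polynomial $z$ with $|\hat z|\le M|\hat v|$ equals $\mathcal Kv$ for a multiplier of norm at most $M$. Its symbol is $\hat z(\xi)\hat v(\xi)^*/|\hat v(\xi)|^2$ on the spectrum of $z$, and zero elsewhere.

Given a real radial Schwartz function $Z$ on $\mathbb R^d$, a level $b$ and a scale $\kappa$, let
$$z(x)=\sum_{j\in\mathbb Z^d}Z(\kappa(x+j)),\qquad\text{so that}\quad\hat z(\xi)=\kappa^{-d}\hat Z(\xi/\kappa).$$
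A *block* consists of the six channels $\sigma(z-b-i/(4\zeta)+j)$, with $i\in\{0,1\}$ and $j\in\{-1,0,1\}$. Each $f_i=g_i(z-b)$ is a combination of three of them with coefficients $(1,-2,1)$.

**Lemma 6.** *Fix $\varrho_0,p_0>0$ and constants $(C_p)$. Suppose $S\le\kappa^{p_0}$ and*

1. *$|Z(x)-b+S(|x|-\varrho_0)|\le S^{-1/4}$ when $\big||x|-\varrho_0\big|\le S^{-7/8}$;*
2. *$|Z(x)-b|\ge S^{1/10}$ elsewhere;*
3. *$|Z(x)|\le C_pS(1+|x|)^{-p}$ for all $p$.*

*If $S$ is sufficiently large, then both $(f_0,f_1)$ and the block carry $(cS^q,\zeta S\kappa)$, where $c$ depends only on $d,\sigma,\varrho_0$.*

We call $S$ the *slope* of the block.

*Proof.* Put $F=g_i(Z-b)-g_i(-b)$. In the integral defining $\hat f_i(\xi)$ for $\xi\neq0$, subtract $g_i(-b)$, replace $z$ by $Z(\kappa x)$ on $[-\frac12,\frac12]^d$, and extend the integral to $\mathbb R^d$. Condition 3 gives, for every $p$,
$$\hat f_i(\xi)=\kappa^{-d}\hat F(\xi/\kappa)+O(S\kappa^{-p}).$$
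The error is $o(\kappa^{-d}S^{-q-1})$ for large $p$, because $S\le\kappa^{p_0}$.

Conditions 2 and 3 imply $|b|\ge S^{1/10}$. Outside the thin annulus of condition 1, the decay of $g$ and $g'$ gives $|F|=O(S^{-p})\min(1,|Z|)$ for every $p$. That region is therefore negligible. Inside the annulus,
$$F=g_i(-S(|x|-\varrho_0))+O(S^{-1/4}),$$
with a radial error.

The surface measure of the unit sphere has Fourier transform $2u^{-q}\cos(2\pi u-\pi q/2)+O(u^{-q-1})$ at radius $u$. Write $|\xi|/\kappa=\omega S$ with $\omega\in[\zeta,(1+\eta)\zeta]$, and integrate in polar coordinates. The radial error contributes $O(S^{-1/4-7/8-q})=o(S^{-q-1})$. Substituting $y=-S(|x|-\varrho_0)$ in the main term gives, uniformly in $\omega$,
$$\hat F(\xi/\kappa)=2(\varrho_0/\omega)^qS^{-q-1}\Big[\operatorname{Re}\big(e^{\mathrm i(2\pi\varrho_0\omega S-\pi q/2)}\hat g_i(\omega)\big)+o(1)\Big].$$
The numbers $\hat g_0(\omega)$ and $\hat g_1(\omega)$ have equal modulus, bounded below. Their phases differ by an angle in $[\pi/2,3\pi/4]$. So the squares of the two real parts sum to at least $c$. Finally, $\kappa^{-d}S^{-q-1}=\zeta^dS^q(\zeta S\kappa)^{-d}$. ∎

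### B.2 The cascade

Choose a nonzero smooth radial $\hat\varphi\ge0$ supported in $1\le|\xi|\le1+\eta$. Then $\varphi$ has a unique, nondegenerate global maximum at the origin and tends to zero at infinity. For a small fixed $\varrho_0$, after multiplying $\varphi$ by a positive constant,
$$\varphi'(\varrho_0)=-1,\qquad|\varphi(\varrho)-\varphi(\varrho_0)|\ge c\min(1,|\varrho-\varrho_0|).\tag{11}$$
Thus $Z=S\varphi$ and $b=S\varphi(\varrho_0)$ satisfy conditions 1–3 for large $S$. Call this a *plain block*.

Set $S_0=M^{1/2}$ and $\kappa_0=M^{1/(2s)}$. Let $a$ be the periodization of $\sqrt6M^{-1}S_0\varphi(\kappa_0\,\cdot)$. For large $M$,
$$\|a\|_{H^s}\le C\kappa_0^{-d/2}\le2^{-s}B.$$
A pointwise layer of norm $M$ makes $v_1$ a plain block with slope $S_0$ and scale $\kappa_0$.

By Lemma 6, spectral layers can then make each $v_{t+1}$ a plain block with slope $S_t$ and scale $\kappa_t$, where
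$$S_{t+1}=c_0MS_t^q,\qquad\kappa_{t+1}=\zeta S_t\kappa_t\tag{12}$$
and $c_0\le1$ is fixed. The lemma applies at every step with $p_0=\max(s,q+3)$. Indeed, $S_0=\kappa_0^s$, and for large $M$ we have $S_t\ge\sqrt M$, $\kappa_{t+1}\ge S_t$ and $S_{t+1}\le S_t^{q+2}$.

Put $\Theta_t=S_t\kappa_t^{1-q}$. Then (12) gives
$$\Theta_{t+1}=c_0\zeta^{1-q}M\,\Theta_t .\tag{13}$$

### B.3 A logarithmic gain in dimension three

**Lemma 7.** *Let $d=3$ and let $M$ be large. Suppose a block of slope $S\ge\sqrt M$ carries $(cS,\kappa)$ with $\kappa\ge S$. Then two more layers produce a block that satisfies Lemma 6 with slope $S'\ge MS\sqrt{\log S}$.*

*Proof.* The first layer spreads the spectrum over $J=\lfloor\frac14\log_2S\rfloor$ octaves. For $0\le j\le J$, form $4^{J-j}$ copies of the plain block with scale $\kappa$ and slope
$$s_j=2^{j-J}c_1MS/\sqrt J .$$
This is admissible for small $c_1$, since $\sum_j4^{J-j}s_j^2\le2c_1^2M^2S^2$. We have $\sqrt{MS}\le s_j\le\kappa^3$, so Lemma 6 applies. Counting copies, the new state carries $(cMS/\sqrt J,2^j\tilde\kappa)$ for every $j$, where $\tilde\kappa=\zeta s_0\kappa\ge\sqrt{MS}$.

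The second layer makes the slopes from these octaves add on one sphere. Choose a real odd Schwartz function $\chi$ with $\chi'(0)=-1$ and $\hat\chi$ supported in $1\le|\omega|\le1+\eta$. With $\varrho=|x|$, put
$$\psi_j=\frac{\varrho_0}{2^j\varrho}\big[\chi(2^j(\varrho-\varrho_0))+\chi(2^j(\varrho+\varrho_0))\big],\qquad\psi=\varphi+c_2\sum_{j=1}^J\psi_j .$$
The bracket is odd in $\varrho$. For odd Schwartz $f$, the Fourier transform of $f(|x|)/|x|$ on $\mathbb R^3$ is $\mathrm i\hat f(|\xi|)/|\xi|$. So $\hat\psi_j$ is supported in $2^j\le|\xi|\le(1+\eta)2^j$ and is bounded by $C2^{-3j}$. We can therefore form the block at scale $\tilde\kappa$ with $Z=A\psi$ and $b=A\psi(\varrho_0)$, where $A=c_3M^2S/\sqrt J$.

It remains to check Lemma 6. We have $|\psi_j|\le C_p2^{-j}(1+\varrho)^{-p}$. On $[\varrho_0/2,2\varrho_0]$,
$$\sum_j\psi_j'=\frac{\varrho_0}\varrho\sum_j\chi'(2^j(\varrho-\varrho_0))+O(1),\qquad|\psi''|\le C2^J .$$
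The sum is bounded above uniformly in $J$, because $\chi'$ is negative near zero and decays rapidly. At $\varrho_0$ it equals $-J+O(1)$. For small fixed $c_2$, it follows that $\psi'\le-1/4$ on a fixed neighbourhood of $\varrho_0$, and that $\psi$ satisfies the inequality in (11). Also,
$$S':=-A\psi'(\varrho_0)\asymp AJ\asymp M^2S\sqrt J .$$

The error in condition 1 is at most $CA2^JS'^{-7/4}\le CS'^{-1/2}$. In condition 2, $|Z-b|\ge cS'^{1/8}/J\ge S'^{1/10}$. Condition 3 follows from the decay of the $\psi_j$. Finally, $S'\le(MS)^2\le\tilde\kappa^4$. ∎

When $d=3$, we apply Lemma 7 exactly $n_0=\lfloor\vartheta L\rfloor$ times after the first block. The constant $\vartheta\le1/8$ is fixed below. The logarithm of the slope starts above one and increases by at least one each time. So the slope reaches at least
$$M^{n_0}\sqrt{n_0!}\ge(Mn_0)^{n_0/2}.$$
We then resume plain steps, so that (12) and (13) hold for $t\ge2n_0+1$. Unused channels are kept constant.

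### B.4 From the spectrum to the excess risk

Stop the cascade at $v_{T+1}$, where $T=L-2$. Put
$$\kappa_*=\kappa_{T+1},\qquad\Gamma=\Theta_T\kappa_*^{-3/2}\asymp S_T^q\kappa_*^{-d/2}.$$
The cap $\mathcal C=\{\xi\in\mathcal S(\kappa_*):|\xi-\kappa_*\mathbf e_1|\le\kappa_*/10\}$ contains at least $c\kappa_*^d$ points. By Lemma 6, one of the functions $f\in\{f_0,f_1\}$ of the last block satisfies
$$\sum_{\xi\in\mathcal C}|\hat f(\xi)|^2\ge c\Gamma^2 .\tag{14}$$
Since $|f|\le\|g\|_\infty$, this also shows $\Gamma\le C$.

**Choice of grids.** Replace $a(x)$ by $a(2x+x_0)$, and move each multiplier entry from $\xi$ to $2\xi$. The continuum states become $v_t(2x+x_0)$, and (S1) holds. Choose an odd $N'$ with $|N'-2\kappa_*|\le1$, any even $N>N'$, and $K=\lfloor\kappa_*/2\rfloor$. The input and all multipliers used so far have frequencies at most $3\kappa_T\le K$.

Let $\mathcal F$ be the multiplier with symbol
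$$1_{\{\xi_1\text{ odd}\}}\prod_i\Big(1-\frac{|\xi_i|}{K+1}\Big)_+ .$$
For $\xi\in\mathcal C$, grid $N'$ aliases $2\xi$ to $2\xi-N'\mathbf e_1$, where this symbol is at least $2^{-d}$. Averaging over $x_0$ removes the cross terms between distinct frequencies. By (14), we can therefore fix $x_0$ so that
$$\|\mathcal FI_{N'}[f(2\cdot+x_0)]\|\ge c\Gamma .\tag{15}$$

**Errors from earlier layers.** On grid $N'$ we have $\alpha_0=0$. For a plain block, (5) gives
$$|v_{t+1}|_m\le CS_t^{m-1/2}\kappa_t^{m-d/2}\le C\Theta_t\kappa_{t+1}^{m-3/2}.$$
Now use (3), (13) and $\kappa_{t+1}/\kappa_*\le(\zeta\sqrt M)^{-(T-t)}$. For the plain steps with $t<T$,
$$\lambda^{T-t}\alpha_{t+1}\le C\Gamma\,(C/\sqrt M)^{T-t}.$$

When $d=3$, we must also control the first $2n_0+1$ layers. At least $L/2$ plain steps follow them, with nondecreasing slopes, so
$$\log\kappa_*\ge c\,n_0L\log(Mn_0),\tag{16}$$
with $c$ independent of $\vartheta$. By Section A.5, these layers contribute at most $(CM)^L(Mn_0)^{Cn_0^2}\kappa_*^{-s}$ to (4). Since $s>3/2$, we can choose $\vartheta$ small and then $L_0$ large so that this is at most $\kappa_*^{-3/2}$. As $\Theta_T=S_T\ge\sqrt M$, that is at most $\Gamma/\sqrt M$.

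In every dimension, (4) now gives
$$e_{T+1}\le C\Gamma/\sqrt M .\tag{17}$$

**The last layer.** Let $F$ be the combination of channels of $V_{T+1}$ that corresponds to $f$, and put $y=\mathcal FF$. The last layer and the readout compute
$$\sigma(b_*+c_4y)-\sigma(b_*).$$

On the even grid $N$, translation by $\mathbf e_1/2$ is a grid translation that fixes the input. It therefore fixes every discrete state. Hence $y=0$ and $G_h(a)=0$, so $G$ is an exact empirical risk minimizer.

On grid $N'$, (15) and (17) give $\|y\|\ge c\Gamma$ for large $M$. The preactivations within a block differ only by their biases, so the grid values of $F$ are values of $g$. The kernel of $\mathcal F$ is half the difference of two translates of a Fejér kernel, each nonnegative with grid mean one. Thus $\|y\|_\infty\le\|g\|_\infty$. By Taylor's formula, for a small fixed $c_4$,
$$\|\Pi_KG_{h'}(a)\|\ge c_4|\sigma'(b_*)|\,\|y\|-Cc_4^2\|y\|_\infty\|y\|\ge c\Gamma .$$
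Since $\Gamma\le C$, truncating the loss at one changes only the constant. For $3/2\le r\le s$, the excess risk is therefore at least
$$c\,\Theta_T\,\kappa_*^{\,r-3/2}\,(h^r+h'^r).\tag{18}$$

**Resulting constants.**

- **$d=2$.** By (12), $S_t\ge(c_0M)^{2-2^{1-t}}$, so $\kappa_*\ge(cM)^{2(T-1)}$. By (13), $\Theta_T\ge(cM)^T$. With $r=s$, the coefficient in (18) is at least $c(cM)^{(2s-2)(L-3)}$.
- **$d=3$.** We have $\Theta_T\ge1$, and (16) gives $\kappa_*\ge(ML)^{cL^2}$.
- **$d\ge4$.** We have $\Theta_T\ge\Theta_0=\kappa_0^{s+1-q}\ge1$, and (12) gives $\kappa_*\ge S_T\ge M^{q^T/2}$.

Substituting these in (18) completes the proof of Theorem 2. ∎
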